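# Policy iteration for families of discrete-time systems with discounted costs: when does a stabilizing stage cost exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a discount factor $\gamma$, we ask whether one stage cost makes discounted optimal control stabilizing for a whole family of nonlinear plants. We consider compact families of continuous, uniformly asymptotically controllable plants with a compact input set. We prove that there is a state-dependent cost whose optimal value functions all decrease strictly along optimal solutions if and only if the family is locally stabilizable in probability when an adversary may switch plants with probability $1-\gamma$ at each step. For driftless plants, this condition is necessary even for convergence of the optimal solutions. When it holds, a bounded cost makes optimal control globally asymptotically stabilizing. Recursively feasible policy iteration (PI) is then semiglobally practically stabilizing from every initial policy. For plants that are exponentially controllable with overshoot $C$ and rate $\lambda$, the exact worst-case threshold on $1/(1-\gamma)$ is $T=\ln C/\ln(1/\lambda)$. With a scalar filter of rate at most $\lambda$ and a preset discount schedule, PI stabilizes such plants after about $4T$ iterations, which is optimal up to a constant factor.

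## I. Introduction

Discounted costs are the default in dynamic programming and reinforcement learning, but they do not guarantee stability. For a given stage cost and $\gamma$ close to one, optimal policies are in general only semiglobally practically stabilizing [2], [3]. Global results, including the recent [4], assume that $(1-\gamma)$ times the optimal value function is dominated everywhere by the stage cost or by a detectability margin.

De Brusse, Granzotto, Postoyan and Nešić [1] used discounting to run PI from a non-stabilizing policy. Their guarantees hold for $\gamma$ in a window $(\gamma^\star,\gamma_0)$. The lower end comes from the domination condition, and the upper end keeps the cost of the initial policy finite. The window may be empty, and for linear plants, tuning quadratic weights does not remove the difficulty [8, Prop. 2.2]. The usual remedy is to increase $\gamma$ gradually, with guarantees for linear plants [7], [8] and local ones for smooth nonlinear plants [8].

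Both ends of the window depend on the stage cost, which the designer chooses. We therefore ask for which $\gamma$ *some* cost succeeds. If a control Lyapunov function is known, a cost built from it works with any discount factor [5]. Learning methods, however, are used when the cost must be fixed before the plant is known. The question thus concerns a family of possible plants.

Our main result answers it for compact families of continuous, uniformly asymptotically controllable plants with a compact input set. A common cost with the domination property exists exactly when the family is locally stabilizable in probability under random switching with mean dwell time $1/(1-\gamma)$, although the actual plant never switches. If this condition fails and the plants are driftless, every positive definite state cost gives some plant a non-convergent optimal solution. If it holds, the cost can be chosen bounded. Optimal policies are then globally asymptotically stabilizing, and the upper end of the window disappears.

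We then quantify the answer for exponentially controllable plants, assuming as in [1] that PI is recursively feasible. The horizon $1/(1-\gamma)$ needs only to exceed $T=\ln C/\ln(1/\lambda)$, and no state cost does better in the worst case. The condition of [1], applied with the natural bound on the optimal cost, asks for $C/(1-\lambda)$. We also treat increasing discount factors, which [1] left for future work. With one scalar filter of rate at most $\lambda$, PI is globally exponentially stabilizing at every iteration $i>4T-3$. No preset costs and discount factors guarantee this at an iteration $i\le T-2$.

Several ingredients come from earlier work. Reading a discount as a geometric random time is classical. The cost construction is a game version of Zubov's method [11]; see [12] for a related converse Lyapunov theorem and [13] for sufficient conditions for stabilization under random switching. Undiscounted costs are derived from controllability in [6]. Grüne stabilized semilinear systems with discounted logarithmic growth rates [9] and related discounted and average values [10]. Increasing discount factors in value iteration go back to [14], and our filter is a norm estimator in the spirit of [15]. To our knowledge, the equivalence, the exact threshold and the iteration bounds are new. Since we design the cost, we make no near-optimality claim for a prescribed one.

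Sections II to IV give the setting, the problem and the assumptions. Section V states the results, Section VI contains two examples, and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Notation

Classes $\mathcal K$ and $\mathcal K_\infty$ are as usual. A function $\beta(s,k)\ge0$ is of class $\mathcal{KL}$ if it is nondecreasing in $s$, nonincreasing in $k$, and tends to zero as $s\to0$ and as $k\to\infty$. We write $g^{(k)}$ for the $k$-fold composition of $g$ and $\mathbf 1_O$ for the indicator of a set $O$. Lower semicontinuous is abbreviated to lsc.

Stability is measured by a continuous function $\sigma:\mathbb R^{n}\to\mathbb R_{\ge0}$ with compact sublevel sets and a non-empty zero set. A solution *converges* if $\sigma(x(k))\to0$.

### B. Plant Model and Cost Function

Consider the plants
$$x(k+1)=f_\theta(x(k),u(k)),\qquad u(k)\in\mathcal U,\quad \theta\in\Theta. \tag{1}$$
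The solution from $x$ with inputs $\boldsymbol u$ is $\phi_\theta(k,x,\boldsymbol u)$. We drop $\theta$ when discussing a single plant. For a stage cost $\ell\ge0$ and $\gamma\in[0,1)$, let
$$J_{\gamma,\theta}(x,\boldsymbol u)=\sum_{k\ge0}\gamma^k\ell\big(\phi_\theta(k,x,\boldsymbol u),u(k)\big),\qquad V^\star_\theta(x)=\inf_{\boldsymbol u}J_{\gamma,\theta}(x,\boldsymbol u).$$
The cost of a policy $h:\mathbb R^n\to\mathcal U$ is $J_\gamma(x,h)$.

A *state cost* is a continuous stage cost that depends only on $x$, vanishes where $\sigma=0$, and satisfies $\inf\{\ell(x):\sigma(x)\ge s\}>0$ for all $s>0$.

A plant is *driftless* if at each state some input leaves the state unchanged, as for the nonholonomic integrator. The *paused version* of a plant has one additional input, called pause, which leaves every state unchanged. A driftless plant and its paused version have the same solutions.

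Given $C>1$ and $\lambda\in(0,1)$, a plant is *$(C,\lambda)$-controllable* if from every $x$ some solution satisfies $\sigma(x(k))\le C\lambda^k\sigma(x)$ for all $k$. We set
$$T=\frac{\ln C}{\ln(1/\lambda)},$$
the time at which this bound returns to $\sigma(x)$.

## III. Problem Statement

### A. Policy Iteration

**Algorithm 1.** Given a policy $h^0$, for $i=0,1,\dots$:

1. evaluate $V^i=J_\gamma(\cdot,h^i)$;
2. select $h^{i+1}(x)\in\operatorname{argmin}_{u\in\mathcal U}\{\ell(x,u)+\gamma V^i(f(x,u))\}$ for every $x$.

When the discount factor or the cost varies, both steps of iteration $i$ use $\gamma_i$ and $\ell_i$. Denote the minimum in step 2 by $\mathcal BV^i(x)$. We need two standard facts.

*Lemma 1:* Fix $\gamma$ and $\ell$, and let $V^0$ be finite. Then $V^{i+1}\le\mathcal BV^i\le V^i$. Hence, along any solution from $x$,
$$V^i(x)\le\sum_{k<i}\gamma^k\ell(x(k),u(k))+\gamma^iV^0(x(i)). \tag{2}$$

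*Proof.* Since $h^i(x)$ is a candidate in step 2, $\mathcal BV^i\le V^i$. Thus $\mathcal BV^i(x)\ge\ell(x,u)+\gamma\mathcal BV^i(f(x,u))$ for $u=h^{i+1}(x)$. Iterating this inequality gives $\mathcal BV^i\ge V^{i+1}$, and (2) follows by induction. ∎

*Lemma 2:* If $(W_k)$ is bounded, $\ell_k=W_k-\gamma W_{k+1}$ and $\gamma\le\gamma'<1$, then
$$\sum_{k\ge0}\gamma'^k\ell_k\le W_0+\frac{\gamma'-\gamma}{1-\gamma'}\sup_kW_k .$$

*Proof.* The sum equals $W_0+(\gamma'-\gamma)\sum_{k\ge0}\gamma'^kW_{k+1}$. ∎

### B. Objectives

We want to characterize the values of $\gamma$ for which one cost, independent of $\theta$, is stabilizing for all the plants (1). We also want to remove the restriction on $h^0$, and to determine how many iterations PI needs under the best choice of costs and discount factors.

## IV. Standing Assumptions

### A. Regularity

*Standing Assumption 1 (SA1):* $\Theta$ and $\mathcal U$ are non-empty compact metric spaces, and $(\theta,x,u)\mapsto f_\theta(x,u)$ is continuous. □

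For a continuous stage cost, $J_{\gamma,\theta}(x,\cdot)$ is then lsc on the compact space of input sequences. Optimal solutions therefore exist, also for the paused versions.

### B. Controllability

*Standing Assumption 2 (SA2):* There is $\beta\in\mathcal{KL}$ such that, for all $\theta$ and $x$, some $\boldsymbol u$ gives $\sigma(\phi_\theta(k,x,\boldsymbol u))\le\beta(\sigma(x),k)$ for all $k$. □

SA2 is necessary for the uniform stability we seek. It implies that each plant can remain in $\{\sigma=0\}$.

### C. Recursive Feasibility of PI

*Standing Assumption 3 (SA3):* In every run of PI considered, the minima in step 2 are attained. □

This assumption is also made in [1] and is discussed in [16]. It is automatic for finite $\mathcal U$, and it is used only in statements about PI. Theorems 2 to 4 do not use SA1.

## V. Main Results

### A. Existence of a Stabilizing Cost

Let $\xi(1),\xi(2),\dots$ be independent Bernoulli variables with $\mathbb P(\xi(k)=1)=1-\gamma$. The *$\gamma$-switched system* is
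$$x(k+1)=f_{\theta(k)}(x(k),u(k)). \tag{3}$$
An adversary chooses $\theta(k)$ at time $0$ and whenever $\xi(k)=1$. We call these the *switching instants*. At all other times $\theta(k)=\theta(k-1)$. The controller chooses $u(k)$ after seeing $\theta(k)$. Both use deterministic rules that may depend on the whole past, including $\xi(1),\dots,\xi(k)$.

*Definition 1:* System (3) is *locally stabilizable in probability* if for each $\varepsilon>0$ there is $\delta>0$ such that, from every $x$ with $\sigma(x)\le\delta$, some controller ensures against every adversary that
$$\mathbb P\Big(\sup_k\sigma(x(k))\le\varepsilon\ \text{ and }\ \sigma(x(k))\to0\Big)\ge1-\varepsilon. \qquad\square$$

*Theorem 1:* Under SA1–SA3, the following are equivalent for any $\gamma\in(0,1)$.

(i) The $\gamma$-switched system is locally stabilizable in probability.

(ii) There is a state cost $\ell$ such that $(1-\gamma)V^\star_\theta(x)<\ell(x)$ for all $\theta$ and all $x$ with $\sigma(x)>0$.

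(iii) There are a bounded state cost and $\tilde\beta\in\mathcal{KL}$ such that the following holds for every plant (1) and for its paused version.

- Every optimal solution satisfies $\sigma(x(k))\le\tilde\beta(\sigma(x(0)),k)$ for all $k$.
- For all $\delta,\Delta>0$ there is $i^\star$, independent of the plant and of $h^0$, such that for *every* initial policy $h^0$ and all $i\ge i^\star$, the solutions under $h^i$ with $\sigma(x(0))\le\Delta$ satisfy
$$\sigma(x(k))\le\max\{\tilde\beta(\sigma(x(0)),k),\delta\}\qquad\forall k\ge0. \tag{4}$$

(iv) There is a state cost for which every optimal solution of every paused version converges. □

Along an optimal solution with finite cost,
$$\gamma\big(V_\theta^\star(x^+)-V_\theta^\star(x)\big)=(1-\gamma)V_\theta^\star(x)-\ell(x).$$
Item (ii) therefore says that the optimal value function decreases strictly. It is the pointwise form, for state costs, of the domination conditions in [1], [3]–[5].

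Item (i) involves no cost and concerns only a neighborhood of the attractor, yet it yields the global conclusion in (iii). For driftless plants, item (iv) concerns the family itself. In that case, when (i) fails, no state cost is stabilizing for all plants, whatever Lyapunov function one might use to analyze it.

*Remark 1:* Input penalties do not help. Item (iv) still implies (ii) if a continuous term $\ell'(x,u)\ge0$ that vanishes for the pause is added to the cost. The pause cannot be omitted from (iv): for stable plants without inputs, all solutions converge whether or not (i) holds. □

*Corollary 1:* Under SA1 and SA2, if item (i) of Theorem 1 holds for $\gamma$, it holds for all $\gamma'\in(\gamma,1)$. If $\beta(s,k)\le C\lambda^ks$ for all $k$ and all $s\le s_0$, with some $s_0>0$, then it holds whenever
$$\frac1{1-\gamma}>T. \tag{5}$$
For all $C>1$ and $\lambda\in(0,1)$, there is a driftless $(C,\lambda)$-controllable family satisfying SA1 for which (5) is also necessary. □

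Only the local constants enter (5). The overshoot and the convergence rate away from the attractor are arbitrary.

### B. Exponential Stability with a Fixed Discount Factor

Under global exponential bounds, an explicit cost gives global stability after finitely many iterations, for every $\gamma$ in the range (5).

*Theorem 2:* Let the plant be $(C,\lambda)$-controllable, and let $\sigma(f(x,h^0(x)))\le L\sigma(x)$ for all $x$, with $L\ge1$. Let $\gamma\in(0,1)$ satisfy (5), and let the integer $i^\star\ge1$ satisfy
$$\gamma^{i^\star}\ln(L/\lambda)<\big(1-(1-\gamma)T\big)\ln(1/\lambda). \tag{6}$$
There are $p>0$ and $\varrho\in(0,1)$, depending only on $C,\lambda,L,\gamma,i^\star$, such that Algorithm 1 with $\ell=\sigma^p$ has finite values and, under SA3, the solutions under $h^i$ satisfy
$$\sigma(x(k))^p\le\frac{\varrho^k}{1-\gamma}\,\sigma(x(0))^p\qquad\forall i\ge i^\star,\ k\ge0. \qquad\square$$

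The instability $L$ of the initial policy no longer restricts $\gamma$. It affects the required number of iterations only through $\ln\ln(L/\lambda)$.

### C. Increasing Discount Factors

We now dispense with the initial policy and with knowledge of $C$. Fix $\mu\in(0,1)$ and extend the state to $\zeta=(x,z)$, with $z>0$ and $z\ge\sigma(x)$. The dynamics of $z$ and the stage cost are
$$z^+=\max\{\mu z,\sigma(f(x,u))\},\qquad r(\zeta,u)=\ln\frac{z^+}{\mu z}\ge0 .$$

**Algorithm 2.** Run Algorithm 1 on the extended plant with stage cost $r$ and $\gamma_i=i/(i+2)$.

Since $\gamma_0=0$, the policy $h^1$ minimizes $r$, and $h^0$ plays no role.

*Theorem 3:* Let the plant be $(C,\lambda)$-controllable with $\lambda\ge\mu$. Under SA3, for each $i\ge1$, the function $V^i$ of Algorithm 2 is bounded and the solutions under $h^i$ satisfy
$$\sigma(x(k))\le z(k)\le C^2\Big(\frac\lambda\mu\Big)^{\frac{i+1}2}\Big(\lambda\,C^{\frac4{i+3}}\Big)^kz(0)\qquad\forall k\ge0. \tag{7}$$
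In particular, $h^i$ is globally exponentially stabilizing with respect to $z$ whenever $i>4T-3$. □

If $\lambda<\mu$, the theorem applies with $\lambda$ replaced by $\mu$. A single algorithm, say with $\mu=1/2$, thus stabilizes every exponentially controllable plant on which it is recursively feasible. The feedback is dynamic, and the overshoot bound in (7) is large when $\mu$ is far below $\lambda$.

The iteration count cannot be improved by more than a constant factor.

*Theorem 4:* Let $n\ge2$ and let $i$ be an integer with $0\le i\le T-2$. Fix any discount factors $\gamma_j\in[0,1)$ and any finite stage costs $\ell_j(x,u,x^+)\ge0$, $j\ge0$. There is a $(C,\lambda)$-controllable plant with $\mathcal U=\{0,1,2\}$ on which PI, started from $h^0=0$ and selecting the smallest minimizer, produces a policy $h^i$ with a non-convergent solution. The same holds for Algorithm 2. □

## VI. Examples

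### A. A Bilinear Family Attaining the Threshold

Let $n=2$, $\sigma(x)=|x|$, $\Theta=[0,2\pi]$, $\mathcal U=\{0,1\}$ and
$$x^+=x+u(A_\theta-I)x,\qquad A_\theta=\lambda R_\theta\begin{pmatrix}1&\sqrt{C^2-1}\\0&0\end{pmatrix}R_\theta^\top,$$
where $R_\theta$ is the rotation by $\theta$. The middle matrix is a projection of norm $C$. Thus $A_\theta^k=\lambda^{k-1}A_\theta$ and $\|A_\theta^k\|=C\lambda^k$ for $k\ge1$. The family is driftless, $(C,\lambda)$-controllable and satisfies SA1.

Suppose that (5) fails. Let $X_j$ be the state at the $j$-th switching instant, with $X_0\ne0$. The adversary chooses $\theta$ so that $|A_\theta X_j|=C\lambda|X_j|$. If input $1$ is applied $N$ times before the next switching instant, then
$$\ln|X_{j+1}|-\ln|X_j|=\begin{cases}0,&N=0,\\ \ln C+N\ln\lambda,&N\ge1.\end{cases}$$
Given the past and $N\ge1$, the time from the first use of input $1$ to the next switching instant is geometric with mean $1/(1-\gamma)\le T$, and it bounds $N$. Hence $\ln|X_j|$ is a submartingale with increments at most $\ln C$.

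Stopped when it first becomes positive, this submartingale is bounded above, so it has a finite limit almost surely. The probability of converging while staying in the unit ball is therefore zero, and item (i) of Theorem 1 fails.

For this family, a stabilizing state cost thus exists exactly when (5) holds. By contrast, take the cost $|x|^2$ and a state with $|A_\theta x|=C\lambda|x|>0$. Comparing $u\equiv0$ with $u\equiv1$ shows that staying forever is optimal unless
$$\frac1{1-\gamma}>\frac{\lambda^2(C^2-1)}{1-\lambda^2}.$$
For $C=100$ and $\lambda=0.9$, this cost needs a horizon above $42{,}000$, whereas a well-chosen cost works with horizon $44$.

### B. Changing Only the Discount Factor Is Exponentially Slower

Let $n=2$, $\ell=\sigma=|\cdot|$, $\mathcal U=\{0,1\}$ and $e_\nu=(\cos\nu,\sin\nu)$. For $\nu\in[1,2]$ and $s>0$, define the dynamics as follows:

- at $x=se_\nu$, input $0$ gives $x^+=\nu x$ and input $1$ gives $x^+=-Cx/2$;
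- at $x=-se_\nu$, both inputs give $x^+=-x/(2C)$;
- all other states move to $0$.

Input $1$ shows that this plant is $(C,1/2)$-controllable.

Run PI from $h^0=0$ with any discount factors $\gamma_j$. We allow infinite values, and keep the current input whenever it is a minimizer. Suppose that $h^j=0$ on the ray through $e_\nu$. If $\gamma_j\ge1/\nu$, both inputs have infinite cost there. If $\gamma_j<1/\nu-2/C$, then
$$V^j(\nu x)=\frac{|x|}{1/\nu-\gamma_j}<\frac C2|x|\le V^j(-Cx/2).$$
In both cases input $0$ is kept. The policy on this ray can thus change only if $1/\nu\in(\gamma_j,\gamma_j+2/C]$.

These intervals must cover $[1/2,1]$, so every schedule needs at least $C/4$ iterations to stabilize the plant. For $C=10^6$ this is $250{,}000$ iterations. Algorithm 2 with $\mu=1/2$ needs at most $77$.

## VII. Conclusion

For compact families of plants, the existence of a common discounted cost with decreasing optimal value functions is a stabilization problem under random switching, in which the effective horizon is the mean dwell time. Whenever such a cost exists, it can be chosen so that PI accepts every initial policy. For exponentially controllable plants, the transient time $T$ governs both the smallest horizon and the smallest number of iterations. Approximate policy evaluation and the gap between $T$ and $4T$ remain to be studied.

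## Appendix

### A. Proof of Theorem 1

We prove (i)⇒(iii)⇒(iv)⇒(ii)⇒(i). The implication (iii)⇒(iv) is immediate.

**(i)⇒(iii).** For bounded $\psi\ge0$, define
$$\mathcal G\psi(x)=\inf_{\theta}\sup_{\boldsymbol u}\sum_{k\ge1}(1-\gamma)\gamma^{k-1}\psi(\phi_\theta(k,x,\boldsymbol u)).$$
The operator $\mathcal G$ is monotone, positively homogeneous and nonexpansive in the supremum norm. It preserves continuity, since the series converges uniformly and both optimizations are over compact sets.

If $\psi$ is lsc, the inner supremum is lsc in $(\theta,x)$. The infimum is then attained and $\mathcal G\psi$ is lsc. Moreover, if lsc functions $\psi_N$ increase to a bounded $\psi$, then $\mathcal G\psi_N\uparrow\mathcal G\psi$. Indeed, the inner suprema converge by monotone convergence. The sets of $\theta$ at which the $N$-th supremum is at most $\lim_M\mathcal G\psi_M(x)$ are non-empty, compact and nested, so they have a common point.

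*Step 1: uniform reaching times.* For integers $m\ge2$, let $\varepsilon_m=2^{-m}$, and let $\delta_m\le\varepsilon_m$ be given by Definition 1. Fix $m$, and set $O=\{\sigma<\delta_{m+1}\}$ and $\Omega=\{\sigma<2\varepsilon_m\}$. The functions
$$P_0=\mathbf 1_O,\qquad P_{N+1}=\max\{\mathbf 1_O,\mathbf 1_\Omega\,\mathcal GP_N\}$$
are lsc and increase to an lsc function $P\le1$. We have $P=1$ on $O$ and $P=\mathcal GP$ on $\Omega\setminus O$.

Let $X_j$ be the state at the $j$-th switching instant, and let the adversary choose a $\theta$ attaining $\mathcal GP(X_j)$. Until the next switching instant, any controller follows an input sequence determined by the past. That instant comes $k$ steps later with probability $(1-\gamma)\gamma^{k-1}$. Hence $P(X_j)$, stopped when $X_j$ is first outside $\Omega\setminus O$, is a supermartingale.

On the event in Definition 1, the process almost surely stops in $O$. Thus $P\ge1-\varepsilon_m$ on the compact set $\{\sigma\le\delta_m\}$. The increasing open sets $\{P_N>1-2\varepsilon_m\}$ cover this set, so there is $N_m\ge1$ with
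$$P_{N_m}\ge1-2\varepsilon_m\quad\text{on }\{\sigma\le\delta_m\}. \tag{8}$$

*Step 2: a Zubov iteration.* Choose $\kappa\in\mathcal K_\infty$ with $N_m\kappa(2\varepsilon_m)\le\varepsilon_m$ for all $m\ge2$. Let
$$w_0=1,\qquad w_{M+1}=e^{-\kappa(\sigma)}\mathcal Gw_M .$$
These functions are continuous and nonincreasing in $M$. By SA2 they equal $1$ on $\{\sigma=0\}$.

Fix $M$ and put $a_m=\min\{w_M(x):\sigma(x)\le\delta_m\}$. Since $w_M\ge e^{-\kappa(\sigma)}\mathcal Gw_M$, induction on $N$ gives
$$w_M\ge a_{m+1}e^{-N\kappa(2\varepsilon_m)}P_N .$$
Indeed, the inequality is trivial on $O$ and outside $\Omega$. On $\Omega\setminus O$ it follows by applying $\mathcal G$ to the previous one. By (8),
$$a_m\ge e^{-\varepsilon_m}(1-2\varepsilon_m)a_{m+1}\ge a_{m+1}-3\varepsilon_m .$$
Continuity and compactness give $a_m\to1$. Summing, we obtain for every $M$
$$w_M\ge1-6\varepsilon_m\quad\text{on }\{\sigma\le\delta_m\}. \tag{9}$$

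*Step 3: the cost.* The limit $w=\lim_Mw_M$ satisfies (9) and $w\ge e^{-\kappa(\sigma)}\mathcal Gw$. Let $e_M=\sup(w_M-w)$. Treating $\sigma\le\delta_m$ and $\sigma>\delta_m$ separately gives
$$e_{M+1}\le\max\{6\varepsilon_m,\;e^{-\kappa(\delta_m)}e_M\}\qquad\forall m\ge2.$$
Thus $e_M\to0$, so $w$ is continuous and $w=e^{-\kappa(\sigma)}\mathcal Gw$.

The function $w$ is positive. To see this, given $x$, take $k\ge1$ with $\beta(\sigma(x),k)\le\delta_4$. Then SA2 and (9) give $\mathcal Gw(x)\ge(1-\gamma)\gamma^{k-1}/2$.

Set $\ell=1-w$ and $\alpha=1-e^{-\kappa}$. Then $\ell$ is a state cost with $\alpha(\sigma)\le\ell<1$, and
$$(1-\gamma)V_\theta^\star\le(1-\gamma)\ell+\gamma(1-\mathcal Gw)=\ell-\rho,\qquad \rho:=\gamma\,(e^{\kappa(\sigma)}-1)\,w. \tag{10}$$
The function $\rho\ge0$ is continuous, and positive where $\sigma>0$. Adding a pause cannot increase $V^\star_\theta$, so (10) also holds for the paused versions.

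*Step 4: decrease of the value.* Along a solution under $h^i$, put $v_k=(1-\gamma)V^i(x(k))$ and $\eta=\gamma^i$. Along an optimal solution, use $V^\star_\theta$ and $\eta=0$ instead. Write $\ell_k=\ell(x(k))$. Since $(1-\gamma)V^0\le1$ for every $h^0$, (2) and (10) give
$$v_k=(1-\gamma)\ell_k+\gamma v_{k+1},\qquad v_k\le\ell_k-\rho(x(k))+\eta. \tag{11}$$

As $\alpha(s)\to1$ when $s\to\infty$, the sets $\{t_1\le\ell\le t_2\}$ with $0<t_1\le t_2<1$ are compact. They avoid $\{\sigma=0\}$, so there is a continuous $D:(0,1)\to(0,\infty)$ with
$$2D(t)\le\min\Big\{t,\ 1-t,\ \inf\{\rho(x):t/2\le\ell(x)\le(1+t)/2\}\Big\}.$$
Define $\Gamma(0)=0$ and $\Gamma(t)=\sup_{0<t'\le t}\big(t'-(1-\gamma)D(t')\big)$. This function is continuous and nondecreasing on $[0,1)$, with $0\le\Gamma(t)<t$ for $t>0$. Thus $\Gamma^{(k)}(t)\downarrow0$.

Suppose that $v_k>0$ and $\eta\le D(v_k)$. By (11), $\ell_k\ge v_k/2$. Either $\ell_k>(1+v_k)/2$ or $\rho(x(k))\ge2D(v_k)$, and in both cases $\ell_k-v_k\ge D(v_k)$. Therefore
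$$v_{k+1}=v_k-\tfrac{1-\gamma}\gamma(\ell_k-v_k)\le\Gamma(v_k). \tag{12}$$

Let $\bar\alpha(s)=\max\{\ell(x):\sigma(x)\le s\}<1$ and $t(s)=\sqrt{\bar\alpha(s)}$. Without loss of generality $\delta\le\Delta$. Put $d=\gamma(1-\gamma)\alpha(\delta)$, so that $d/\gamma\le\bar\alpha(\Delta)\le t(\Delta)$. Choose $i^\star$ with
$$\gamma^{i^\star}\le\min\Big\{\frac d2,\ \min_{d/2\le a\le\bar\alpha(\Delta)}(\sqrt a-a),\ \min_{d\le t'\le t(\Delta)}D(t')\Big\}.$$
Let $\eta\le\gamma^{i^\star}$ and $s=\sigma(x(0))\le\Delta$. From $v_0\le\bar\alpha(s)+\eta$ we get $v_0\le\max\{t(s),d\}$. If $v_k\le d$, then $v_{k+1}\le d/\gamma$ by (11). If $d<v_k\le t(\Delta)$, then (12) applies. By induction,
$$v_k\le\max\{\Gamma^{(k)}(t(s)),\,d/\gamma\}\qquad\forall k\ge0. \tag{13}$$

*Step 5: from the value to the state.* The value function is bounded, so a separate argument is needed to bound the state. Fix $k$ with $\sigma(x(k))>\delta$. Then $v_k\ge(1-\gamma)\alpha(\sigma(x(k)))>d/\gamma$, and (13) yields
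$$(1-\gamma)\alpha(\sigma(x(k)))\le\Gamma^{(k)}(t(s)),\qquad v_j\le t(s)\quad\forall j\ge0 .$$
Let $N(s)$ be the least positive integer with $(1-\gamma^{N(s)})(1+t(s))/2>t(s)$. Any $N(s)$ consecutive instants contain one at which $\ell\le(1+t(s))/2$. Otherwise $v_j>t(s)$ at the first of them.

By SA1, there is a nondecreasing $g$ with $g(s)\ge s$ and $\sigma(f_\theta(x,u))\le g(\sigma(x))$ for all $\theta,x,u$. Hence
$$\sigma(x(k))\le B(s):=g^{(N(s))}\Big(\max\big\{s,\alpha^{-1}\big(\tfrac{1+t(s)}2\big)\big\}\Big).$$
With the convention $\alpha^{-1}=+\infty$ on $[1,\infty)$, set
$$\tilde\beta(s,k)=\min\Big\{B(s),\ \alpha^{-1}\Big(\frac{\Gamma^{(k)}(t(s))}{1-\gamma}\Big)\Big\}.$$
This is a $\mathcal{KL}$ function independent of $\delta$, $\Delta$, $\theta$ and $h^0$, and (4) holds. For optimal solutions $\eta=0$, so $\delta$ and $\Delta$ are arbitrary. This proves (iii).

**(iv)⇒(ii).** Let $\hat V\le\ell/(1-\gamma)$ be the optimal value function of the paused version of plant $\theta$. If $\sigma(x)>0$, the solution that pauses forever does not converge, so it is not optimal. Hence $(1-\gamma)\hat V(x)<\ell(x)$.

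Take an optimal solution from $x$. If it pauses at a state $y$, then $\hat V(y)=\ell(y)+\gamma\hat V(y)$, which forces $\sigma(y)=0$. From the first pause on, replace the inputs by those of SA2, which incur no state cost. This gives a solution of the original plant, so $V_\theta^\star(x)\le\hat V(x)$ and (ii) follows. The argument is unchanged if $\hat V$ includes the penalty of Remark 1.

**(ii)⇒(i).** Let $q=\ell/(1+\ell)$, and let $v_\theta$ be $(1-\gamma)$ times the optimal value function for the cost $q$. Jensen's inequality with weights $(1-\gamma)\gamma^k$ and item (ii) give $v_\theta<q$ where $\sigma>0$. By SA2, $v_\theta=q=0$ elsewhere.

Since $q$ is bounded, $v_\theta(x)$ is continuous in $(\theta,x)$. Thus $\hat\rho=q-\max_\theta v_\theta$ is continuous, nonnegative, and positive where $\sigma>0$. Define
$$y_\theta=\frac{v_\theta-(1-\gamma)q}{\gamma}\le q-\hat\rho .$$
In (3), let the controller apply at time $k$ an input that is optimal for plant $\theta(k)$ and cost $q$. By the Bellman equation,
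$$Y_k:=y_{\theta(k)}(x(k))=v_{\theta(k)}(x(k+1))\ge(1-\gamma)q(x(k+1)).$$
Write $x'=x(k+1)$, which is determined by $\xi(1),\dots,\xi(k)$. Against any adversary,
$$\mathbb E[Y_{k+1}\mid\xi(1),\dots,\xi(k)]\le\gamma y_{\theta(k)}(x')+(1-\gamma)(q-\hat\rho)(x')=Y_k-(1-\gamma)\hat\rho(x').$$
So $Y_k$ is a nonnegative supermartingale, and $\sum_k\hat\rho(x(k))<\infty$ almost surely. The maximal inequality gives
$$\mathbb P\Big(\sup_{k\ge1}\sigma(x(k))>\varepsilon\Big)\le\frac{q(x(0))}{(1-\gamma)\inf\{q(x):\sigma(x)\ge\varepsilon\}},$$
which is at most $\varepsilon$ when $\sigma(x(0))$ is small enough. On the complementary event the solution stays in a compact set, so $\hat\rho(x(k))\to0$ implies $\sigma(x(k))\to0$. ∎

### B. Proof of Corollary 1

The equivalence of (i) and (ii) does not use SA3. Suppose that (ii) holds for $\gamma$. Along an optimal solution from $x$, the sequence $W_k=V^\star_\theta(x(k))$ is nonincreasing. By Lemma 2, the cost of this solution with discount factor $\gamma'$ is at most $\frac{1-\gamma}{1-\gamma'}V_\theta^\star(x)$. Hence (ii) holds for $\gamma'$.

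Now assume the local exponential bound and (5). Let the controller restart the input sequence of SA2 at each switching instant. The times $\tau_j$ between these instants are independent and geometric with mean $1/(1-\gamma)$. By (5) and the strong law of large numbers,
$$Z_j=\sum_{l<j}(\ln C+\tau_l\ln\lambda)\to-\infty\quad\text{almost surely.}$$
For small $\delta$, the event $\{C\delta\sup_je^{Z_j}\le\min(s_0,\varepsilon)\}$ thus has probability at least $1-\varepsilon$. On this event, if $\sigma(x(0))\le\delta$, induction gives $\sigma\le\delta e^{Z_j}$ at the $j$-th switching instant and $\sigma\le C\delta e^{Z_j}$ until the next one. This proves (i). The last claim was proved in Section VI-A. ∎

### C. Proof of Theorem 2

Let $b_0=1$, $b_k=C\lambda^k$ for $1\le k\le i^\star$, and $b_k=C\lambda^{i^\star}L^{k-i^\star}$ for $k>i^\star$. The function $E(p)=(1-\gamma)\sum_k\gamma^kb_k^p$ is smooth near $p=0$, with $E(0)=1$ and
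$$E'(0)=\frac{\gamma}{1-\gamma}\Big((1-\gamma)\ln C+\ln\lambda+\gamma^{i^\star}\ln\frac L\lambda\Big).$$
This derivative is negative by (6). Choose $p>0$ with $\gamma L^p<1$ and $E(p)<1$. Then $V^0$ is finite. Lemma 1, applied along a solution given by controllability, yields
$$\sigma^p\le V^i\le V^{i^\star}\le\frac{E(p)}{1-\gamma}\sigma^p\qquad\forall i\ge i^\star .$$
Under $h^i$ we therefore have
$$V^i(x^+)=\frac{V^i(x)-\sigma(x)^p}{\gamma}\le\varrho V^i(x),\qquad\varrho=\frac1\gamma\Big(1-\frac{1-\gamma}{E(p)}\Big).$$
Since $1-\gamma<E(p)<1$, we have $\varrho\in(0,1)$, and the claim follows. ∎

### D. Proof of Theorem 3

Put $a=\ln(\lambda/\mu)\ge0$, $c=\ln C$ and $\epsilon_i=1-\gamma_i=2/(i+2)$. Define
$$\Phi(\zeta)=\inf_{\boldsymbol u}\sup_{k\ge0}\sum_{j<k}\big(r(\zeta(j),u(j))-a\big)=\inf_{\boldsymbol u}\sup_{k\ge0}\ln\frac{z(k)}{\lambda^kz(0)} .$$
Along a solution given by controllability, $z(k)\le C\lambda^kz(0)$, because $\mu\le\lambda$ and $\sigma(x(0))\le z(0)$. Thus $0\le\Phi\le c$. Separating the first input gives
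$$\inf_u\{r(\zeta,u)+\Phi(\zeta^+)\}\le a+\Phi(\zeta). \tag{14}$$

Let $m_1=c$ and $m_{i+1}=\gamma_im_i+c\epsilon_i^2$. Let $W^i=J_{\gamma_{i-1}}(\cdot,h^i)$ be the cost of $h^i$ under the previous discount factor. We claim that, for $i\ge1$,
$$W^i\le\Phi-c+\frac{a+m_i}{\epsilon_{i-1}},\qquad V^i\le\Phi-c+\frac{a+m_i}{\epsilon_i}. \tag{15}$$

For $i=1$, the first inequality reads $\min_ur\le a+\Phi$ and follows from (14).

For any $i$, the first inequality implies the second. Indeed, it gives $0\le W^i\le(a+m_i)/\epsilon_{i-1}$, and Lemma 2 then yields
$$V^i\le W^i+(a+m_i)\Big(\frac1{\epsilon_i}-\frac1{\epsilon_{i-1}}\Big).$$

Finally, assume the second inequality at index $i$. By Lemma 1 with discount factor $\gamma_i$, by (14), and since $\Phi\ge0$,
$$W^{i+1}\le\mathcal BV^i\le a+\Phi+\gamma_i\Big(\frac{a+m_i}{\epsilon_i}-c\Big)=\Phi-c+\frac{a+m_{i+1}}{\epsilon_i}.$$
This proves (15), and in particular each $V^i$ is bounded.

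The recursion for $m_i$ is the one familiar from the Frank–Wolfe method. It gives $m_i\le4c/(i+3)$ by induction, because
$$\frac{i}{(i+2)(i+3)}+\frac1{(i+2)^2}=\frac{i^2+3i+3}{(i+2)^2(i+3)}\le\frac1{i+4}.$$

Along a solution under $h^i$, write $W_j=W^i(\zeta(j))$. The $j$-th stage cost equals $W_j-\gamma_{i-1}W_{j+1}$, so
$$\ln\frac{z(k)}{\mu^kz(0)}=W_0-W_k+\epsilon_{i-1}\sum_{j=1}^kW_j\le(a+m_i)\Big(\frac{i+1}2+k\Big).$$
Substituting $m_i\le4c/(i+3)$ gives (7). ∎

### E. Proof of Theorem 4

Let $N=i+1$. Every ray from a zero of $\sigma$ meets $\{\sigma=1\}$, so this set is infinite for $n\ge2$. Identify the binary words of length at most $N$ with distinct points of it, and call the empty word the root.

Define a reference plant as follows. At a word of length less than $N$, inputs $0$ and $1$ append that letter. Input $2$, and every input at a word of length $N$, leads to the root. All other states move to a fixed zero $x_\circ$ of $\sigma$. Let $\bar h^j$ and $\bar V^j$ be the PI iterates on this plant.

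Build a word $\omega$ of length $N$ letter by letter. Writing $\omega|_d$ for its prefix of length $d$, choose
$$\omega_{d+1}\in\{0,1\}\setminus\{\bar h^{N-1-d}(\omega|_d)\},\qquad d=0,\dots,N-1.$$
The actual plant differs from the reference plant only in that $\omega$ moves to $x_\circ$. From any word, it can be at $\omega$ by time $N+1$ and at $x_\circ$ afterwards. Since $N+1\le T$, we have $C\lambda^{N+1}\ge1$, so the plant is $(C,\lambda)$-controllable.

For $0\le j\le N-1$, let $S_j$ be the set of words that do not begin with $\omega|_{N-j}$. It contains the root, and the two plants agree on it. The only way to leave $S_j$ is to apply input $\omega_{N-j}$ at $\omega|_{N-j-1}$, which $\bar h^j$ does not do. So $S_j$ is invariant under $\bar h^j$.

We show by induction that $h^j=\bar h^j$ on $S_j$. This holds for $j=0$. If it holds for some $j<N-1$, invariance gives $V^j=\bar V^j$ on $S_j$. All successors of words in $S_{j+1}$ lie in $S_j$, so the two improvement steps coincide on $S_{j+1}$.

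For $j=N-1=i$, the solution under $h^i$ from the root stays in $S_i\subset\{\sigma=1\}$ and does not converge. For Algorithm 2, the same argument applies to the states with $z=1$, because $z$ remains equal to $1$ along transitions between words. ∎
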